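\documentclass[fleqn,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\Cn}{{\cal C}n}
\newcommand{\Ks}[1]{\mbox{\bf K$*$#1}}
\newcommand{\supp}{\mathop{\rm supp}}
\begin{document}

\title{Belief revision and the time it takes to forget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Freund and Lehmann's minimal influence postulate, a theory that is
contradicted has no effect on the result of its revision. We ask how far this
independence extends to iterated revisions. The forgetting time of a revision
is the number of successive inconsistent blocks of inputs after which, in the
worst case, beliefs no longer depend on the initial theory. Over $n\geq 2$
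propositional variables, every revision of theories that satisfies the basic
AGM postulates has forgetting time at least $2^n-1$. The Freund--Lehmann
revisions that attain this bound are characterized, and the other ones have
infinite forgetting time. Over infinitely many variables no basic revision of
theories has finite forgetting time. Memory helps an agent to forget: with $b$
bits of state besides its theory, $0\leq b\leq n$, the best forgetting time
lies between $2^{n-4b}/3$ and $2^{n-b}$.
\end{abstract}

\section{Introduction}
\subsection{Belief revision and initial beliefs}
\label{subsec:initial}
In the framework of Alchourr\'on, G\"ardenfors and Makinson~\cite{AGM}, an
agent holds a theory $K$, receives a formula $\varphi$, and moves to a theory
$K*\varphi$. Freund and Lehmann~\cite{FL} call this step {\em mild} if
$\varphi$ is consistent with $K$, and {\em severe} if it is not. Their
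{\em minimal influence} postulate requires the outcome of a severe revision to
be the same for all $K$. No more independence can be asked of a single step,
since the AGM postulates dictate the outcome of a mild revision.

Consider two agents who start from different theories, use the same revision,
and receive the same formulas. One might expect minimal influence to bring them
into agreement once each has been contradicted. It does not.

Take the revision for which a severe step by $\varphi$ yields the consequences
of $\varphi$ alone. Describe theories and formulas by their sets of models,
let the agents start from $\{a\}$ and $\{c\}$, and repeat three inputs
cyclically.
\[
\begin{array}{l|ccccc}
\mbox{input} & \{a,b\} & \{b,c\} & \{c,a\} & \{a,b\} & \cdots\\ \hline
\mbox{first agent} & \{a\} & \{b,c\} & \{c\} & \{a,b\} & \cdots\\
\mbox{second agent} & \{a,b\} & \{b\} & \{c,a\} & \{a\} & \cdots
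\end{array}
\]
Each agent discards its theory at every second step, yet they never agree. The
initial theory decides {\em when} the severe revisions take place, and this is
enough to keep its influence alive. This paper determines how quickly a
revision can be rid of that influence.

\subsection{The postulates}
The logic is classical propositional logic, with consequence operation $\Cn$.
We write $K+\varphi$ for $\Cn(K\cup\{\varphi\})$ and number the postulates as
in~\cite{FL}.
\begin{description}
\item[\Ks{1}, \Ks{2}] $K*\varphi$ is a theory, and it contains $\varphi$.
\item[\Ks{3}, \Ks{4}] $K*\varphi\subseteq K+\varphi$, with equality when
$\neg\varphi\notin K$.
\item[\Ks{5}] $K*\varphi$ is consistent whenever $\varphi$ is.
\item[\Ks{6}] Equivalent formulas give the same revised theory.
\item[\Ks{7}, \Ks{8}] $K*(\varphi\wedge\psi)\subseteq(K*\varphi)+\psi$, with
equality when $\neg\psi\notin K*\varphi$.
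\item[\Ks{9}] $K*\varphi=K'*\varphi$ whenever $\neg\varphi\in K\cap K'$.
\end{description}
The last one is minimal influence. A revision is {\em basic} if it satisfies
\Ks{1}--\Ks{6}. Throughout, initial theories and input formulas are
consistent.

\subsection{The forgetting time}
\label{subsec:time}
Time cannot be measured by the number of inputs, since tautologies change
nothing. More generally, as long as the inputs have two models in common,
agents who start from these two models must keep them. We therefore count
contradictions in the input.

An {\em episode} is a finite sequence of consistent formulas whose conjunction
is inconsistent. An episode forces a severe revision on every agent, whatever
it believed before. For $r\geq1$, an {\em $r$-sequence} is a concatenation of
$r$ episodes. Write $K*w$ for the result of revising $K$ by the formulas of
$w$ in order. The {\em forgetting time} of $*$ is the least $r\geq1$ such that
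\[
K*w=K'*w\quad\mbox{for all consistent $K,K'$ and all $r$-sequences $w$.}
\]
It is infinite if there is no such $r$.

Freund and Lehmann distinguish a {\em static} viewpoint, in which one
operation on theories is used at every step, from a {\em dynamic} one, in
which inputs also change the way the agent revises. The definition above is
static, and section~\ref{sec:systems} extends it to dynamic agents. For a
language with $n\geq2$ variables, our results are the following.
\begin{itemize}
\item Every basic static revision has forgetting time at least $2^n-1$
(Theorem~\ref{the:static}).
\item Some revisions that satisfy \Ks{1}--\Ks{9} attain this bound, so no
other postulate added to the AGM list can give a shorter forgetting time. We
determine exactly which ones do (Theorem~\ref{the:K9}).
\item For dynamic agents with at most $2^b$ states for each theory,
$0\leq b\leq n$, the best forgetting time lies between $2^{n-4b}/3$ and
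$2^{n-b}$ (Theorems~\ref{the:upper} and~\ref{the:lower}). The lower bound
assumes only the basic postulates, and the upper bound respects all eight AGM
postulates.
\end{itemize}
With infinitely many variables, every basic static revision has infinite
forgetting time (Theorem~\ref{the:infinite}), whereas a dynamic agent with
unrestricted memory can have forgetting time~$1$.

\subsection{Plan of this paper}
Section~\ref{sec:previous} reviews earlier work. Section~\ref{sec:systems}
defines revision systems, which cover both viewpoints, and the equivalence
relations used in the lower bounds. Section~\ref{sec:static} treats static
revisions. Section~\ref{sec:dynamic} proves the trade-off between memory and
forgetting time. Section~\ref{sec:closing} compares the two viewpoints and
lists open questions.

\section{Previous work}
\label{sec:previous}
\subsection{The results of Freund and Lehmann}
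\label{subsec:FL}
Two results of~\cite{FL} will be used. Their Theorem~2 puts the revisions that
satisfy \Ks{1}--\Ks{9} in bijection with the rational, consistency-preserving
consequence relations. In a finite language these relations are given by
{\em rankings}, i.e., total preorders, of the set of all worlds~\cite{LM}. In
terms of sets of models, the revisions that satisfy \Ks{1}--\Ks{9} are then
exactly those of the form
\begin{equation}
\label{eq:rank}
K*\varphi=\begin{cases}
K\cap\varphi & \mbox{if this set is not empty,}\\
\mbox{the lowest ranked worlds of }\varphi & \mbox{otherwise,}
\end{cases}
\end{equation}
for a ranking that does not depend on $K$.

Their Theorem~3, with their equation~(5), holds in any language. If $*$
satisfies \Ks{1}--\Ks{8} and $V$ is a theory, then
\begin{equation}
\label{eq:V}
K*_V\varphi=\begin{cases}
V*\varphi & \mbox{if }\neg\varphi\in K,\\
K+\varphi & \mbox{otherwise}
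\end{cases}
\end{equation}
defines a revision that satisfies \Ks{1}--\Ks{9}, and $V*_V\varphi=V*\varphi$.

Freund and Lehmann also give conditions under which two successive revisions
reduce to one. Friedman and Halpern~\cite{FH} describe an agent obeying \Ks{9}
as one that starts over from scratch when contradicted. Neither observation
settles what happens to two agents who are contradicted at different moments.

\subsection{Related notions of forgetting}
Liberatore~\cite{Lib24} studies when the first of a given sequence of
lexicographic revisions can be dropped. In~\cite{Lib25} he studies which
states an operator can reach by a suitably chosen sequence. Our question
concerns all sequences, and our lower bounds concern all operators. It is a
worst-case, qualitative counterpart of the merging of opinions of Blackwell
and Dubins~\cite{BD}. We know of no earlier bounds for it.

Perles, Rabin and Shamir~\cite{PRS} studied {\em definite} automata, whose
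output depends only on a bounded number of recent letters. The chain of
equivalences in section~\ref{subsec:equiv} is adapted from that theory, with
episodes in the place of letters. There, such a chain shows that a definite
automaton with few states forgets quickly. Here we show that the AGM
postulates force the chain to be long.

\section{Revision systems}
\label{sec:systems}
\subsection{Definitions}
Dynamic agents will be described by epistemic states, as in~\cite{DP,FH}. A
{\em revision system} consists of a set of states and the following data:
\begin{itemize}
\item for each state $\sigma$, a consistent theory $B(\sigma)$;
\item for each state $\sigma$ and consistent formula $\varphi$, a next state
$\sigma\varphi$, the same for equivalent formulas;
\item for each consistent theory $K$, an initial state $\iota(K)$ with
$B(\iota(K))=K$.
\end{itemize}
We require that, at every state $\sigma$, the map
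$\varphi\mapsto B(\sigma\varphi)$ satisfy \Ks{1}--\Ks{6} with $K=B(\sigma)$.
If it also satisfies \Ks{7} and \Ks{8}, we speak of an {\em AGM system}.

The state reached from $\sigma$ by a sequence $w$ is written $\sigma w$. The
forgetting time is defined as before, with $B(\iota(K)w)$ in the place of
$K*w$. A system has {\em memory $s$} if no theory is held by more than $s$
states. A system of memory $1$ is just a basic revision restricted to
consistent arguments.

By a {\em finite language} we mean one with $n\geq2$ variables. Its set of
worlds is $W$, and $N=|W|=2^n$. In a finite language, theories and formulas
are identified with their sets of models. The requirement on a system then
reads:
\begin{equation}
\label{eq:basic}
\emptyset\neq B(\sigma\varphi)\subseteq\varphi,\quad\mbox{and}\quad
B(\sigma\varphi)=B(\sigma)\cap\varphi\ \mbox{ if this set is not empty.}
\end{equation}
An input $\varphi$ {\em omits} the worlds of $W\setminus\varphi$. A sequence
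is an episode iff every world is omitted by one of its inputs.

\subsection{A chain of equivalences}
\label{subsec:equiv}
Let every finite sequence of inputs, including the empty one, count as a
$0$-sequence. For $j\geq0$, define an equivalence relation on states by
\[
\sigma\equiv_j\tau\quad\mbox{iff}\quad B(\sigma w)=B(\tau w)
\mbox{ for every $j$-sequence }w.
\]
The forgetting time is the least $r\geq1$ for which all initial states are
$\equiv_r$-equivalent.

\begin{proposition}
\label{prop:chain}
In any revision system, if $\sigma\equiv_j\tau$, then:
\begin{itemize}
\item[(a)] $\sigma\varphi\equiv_j\tau\varphi$ for every input $\varphi$;
\item[(b)] if $j\geq1$, $\sigma e\equiv_{j-1}\tau e$ for every episode $e$;
\item[(c)] $\sigma\equiv_{j+1}\tau$;
\item[(d)] if $j=0$, $B(\sigma)=B(\tau)$.
\end{itemize}
\end{proposition}
\proof
An episode remains an episode when formulas are added at either end. Hence a
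formula followed by a $j$-sequence is a $j$-sequence. So is an episode
followed by a $(j-1)$-sequence, and so is every $(j+1)$-sequence. This gives
(a), (b) and (c). For (d), use the empty sequence.
\QED

\section{Static revisions}
\label{sec:static}
\subsection{The lower bound}
Until section~\ref{subsec:infinite} the language is finite. The states of a
static revision are the nonempty sets of worlds, and we write $x$ for the
state $\{x\}$. The main observation is that one step down the chain splits at
most one world off each class.

\begin{proposition}
\label{prop:one}
Let $*$ be a basic revision, let $j\geq1$, and let $X$ be a set of pairwise
$\equiv_j$-equivalent worlds. Then all the worlds of $X$, with at most one
exception, are pairwise $\equiv_{j-1}$-equivalent.
\end{proposition}
\proof
Write $\sim$ for $\equiv_{j-1}$. We show first that $X$ meets at most two
$\sim$-classes, i.e., that among any three worlds of $X$ two are equivalent.

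Fix three distinct worlds of $X$. If $x,y,z$ lists them in any order, write
$x\to y$ when $y\in x*\{y,z\}$. At least one arrow leaves each of the three.
Suppose $x\to y\to z$, and apply the episode $\{x,y\},\{x,z\},\{y,z\}$.
The state $x$ is unchanged by the first two inputs and ends as $x*\{y,z\}$.
The state $y$ is unchanged by the first, becomes a subset of $\{x,z\}$ that
contains $z$, and ends as $z$. By Proposition~\ref{prop:chain}(b),
\begin{equation}
\label{eq:path}
x\to y\to z\quad\mbox{implies}\quad z\sim x*\{y,z\}.
\end{equation}

Some path passes through all three worlds. Indeed, take an arrow $x\to y$. If
$y\to z$ fails, then $y\to x$, and an arrow leaving $z$ begins such a path.
So name the worlds in such a way that $x\to y\to z$.

If $x*\{y,z\}=y$, then $z\sim y$ by~(\ref{eq:path}). Otherwise
$x*\{y,z\}=\{y,z\}$, so that $z\sim\{y,z\}$ and $x\to z$. There are then two
cases.
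\begin{itemize}
\item If $z\to y$, the path $x\to z\to y$ gives $y\sim\{y,z\}$, hence
$y\sim z$.
\item If not, $z*\{x,y\}=x$, and the path $z\to x\to y$ gives $y\sim x$.
\end{itemize}

It remains to show that two different classes cannot both contain two worlds
of $X$. Let $a,b,c,d\in X$ be distinct, with $a\sim b$ and $c\sim d$. The
episode $\{a,c\},\{b,d\}$, applied to $a$ and $c$, gives
$a*\{b,d\}\sim c*\{b,d\}$. With Proposition~\ref{prop:chain}(a),
\[
b=b*\{b,d\}\sim a*\{b,d\}\sim c*\{b,d\}\sim d*\{b,d\}=d.
\]
The four worlds therefore lie in one class.
\QED

\begin{theorem}
\label{the:static}
Over $n\geq2$ variables, every basic revision has forgetting time at least
$2^n-1$.
\end{theorem}
\proof
Suppose the forgetting time $r$ is finite. All $N$ worlds are
$\equiv_r$-equivalent. After $r$ applications of Proposition~\ref{prop:one},
at least $N-r$ worlds are pairwise $\equiv_0$-equivalent. By
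Proposition~\ref{prop:chain}(d), $N-r\leq1$.
\QED

The proof uses none of \Ks{7}, \Ks{8} and \Ks{9}, and it assumes no relation
between the revisions of different theories.

\subsection{Consequences for the minimal influence postulate}
In~\cite{FL} a fixed default ranking is derived from \Ks{9}. Part of that
structure is already forced by a finite forgetting time.

\begin{corollary}
\label{co:order}
If a basic revision on a finite language has finite forgetting time, the
worlds can be listed as $x_1,\ldots,x_N$ so that $x_i*\{x_h,x_l\}=x_h$
whenever $i<l$ and $h<l$.
\end{corollary}
\proof
It suffices to find, in every $X\subseteq W$ with $|X|\geq2$, a world $y$ such
that $x*\{z,y\}=z$ for all $x,z\in X\setminus\{y\}$. Starting from $X=W$, one
then lists $y$ last and continues with $X\setminus\{y\}$.

Let $j$ be least such that the worlds of $X$ are pairwise
$\equiv_j$-equivalent. Then $j\geq1$. Write $\sim$ for $\equiv_{j-1}$. By
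Proposition~\ref{prop:one} and the choice of $j$, there is $y\in X$ such that
$X\setminus\{y\}$ lies in one $\sim$-class and $y$ lies outside it.

Let $x,z\in X\setminus\{y\}$. The case $x=z$ is a mild revision, so let
$x\neq z$. We have $x*\{z,y\}\sim z*\{z,y\}=z$, which excludes
$x*\{z,y\}=y$. If $x*\{z,y\}=\{z,y\}$, then $\{z,y\}\sim z$, and
\[
y=\{z,y\}*\{x,y\}\sim z*\{x,y\}\sim x*\{x,y\}=x,
\]
a contradiction. Hence $x*\{z,y\}=z$.
\QED

Call a ranking {\em almost linear} if its lowest rank contains at most two
worlds and every other rank contains just one.

\begin{theorem}
\label{the:K9}
Over $n\geq2$ variables, let $*$ satisfy \Ks{1}--\Ks{9}. Its forgetting time
is $2^n-1$ if its ranking is almost linear, and infinite otherwise.
\end{theorem}
\proof
Suppose the forgetting time is finite, and list the worlds as in
Corollary~\ref{co:order}. Given $l\geq3$ and $h<l$, choose $i<l$ different
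from $h$. The revision $x_i*\{x_h,x_l\}=x_h$ is severe, so, by~(\ref{eq:rank}),
$x_h$ is ranked strictly below $x_l$. The ranking is thus almost linear.

Conversely, let the ranking be almost linear. Name the worlds $1,\ldots,N$ in
order of rank, so that only $1$ and $2$ can be tied. Suppose two agents
disagree at the end of an $(N-1)$-sequence. They then disagree at every step.
By \Ks{9}, no input is severe for both.

From the end of the first episode on, each agent has undergone a severe
revision, and so holds a subset of a single rank. Neither holds $\{N\}$,
because only the input $\{N\}$ produces this set in a severe revision, and
that input would make them agree. Let $h$ be the maximum of $2$ and of the
worlds currently held by the two agents. Thus $h\leq N-1$.

An input that is severe for one agent contains a world $x$ held by the other.
It sends the first agent to worlds not exceeding $\max(x,2)$. So $h$ never
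increases. If $h\geq3$, one agent holds $\{h\}$ and the other holds only
smaller worlds, so an input that omits $h$ decreases $h$. Since an episode
omits every world, $h$ decreases in each episode until it reaches $2$. Hence
$h=2$ after $N-2$ episodes.

The last episode contains an input that omits the world $1$. This input is
mild for one of the agents, so it contains $2$. Both agents hold $\{2\}$ after
it, a contradiction. The forgetting time is therefore at most $N-1$, and
Theorem~\ref{the:static} gives equality.
\QED

\subsection{Counting severe revisions}
One may prefer to count the severe revisions of the agents themselves. Say
that $*$ {\em forgets after $m$ severe revisions}, $m\geq1$, if
$K*w=K'*w$ whenever each of the two agents undergoes at least $m$ severe
revisions along $w$. This implies that the forgetting time is at most $m$, so
$m\geq N-1$ for every basic revision. The bound is exact for this stronger
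requirement too, but \Ks{9} must be given up to attain it.

\begin{proposition}
\label{prop:severe}
In a finite language, some revision that satisfies \Ks{1}--\Ks{8} forgets
after $N-1$ severe revisions. No revision that satisfies \Ks{1}--\Ks{9}
forgets after any fixed number of severe revisions.
\end{proposition}
\proof
Name the worlds $1,\ldots,N$. If the least world of $K$ is $x$, revise $K$
by~(\ref{eq:rank}), using the linear ranking $x,x-1,\ldots,1,x+1,\ldots,N$.
Use any ranking for the inconsistent theory. Each of \Ks{1}--\Ks{8} concerns
one theory at a time, so they all hold.

Suppose an agent's first severe revision is applied to a set with least world
$x$. Then $x$ belongs to all the earlier inputs. An agent starting from
$\{x\}$ has its severe revisions at the same steps, and holds the same beliefs
from the first of them on. We may therefore assume that both agents start
from single worlds.

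An input $\varphi$ sends $x$ to the largest world of $\varphi$ not exceeding
$x$, or to the least world of $\varphi$ if there is none. This map is
nondecreasing. Suppose it sends $x<y$ to distinct worlds $x',y'$. Then
$x'<y'$, so $y'$ is not the least world of $\varphi$. Hence $y'\leq y$, with
strict inequality if the revision of $y$ is severe. As long as the agents
disagree, the upper one stays in $\{2,\ldots,N\}$, so it undergoes at most
$N-2$ severe revisions.

For the second claim, Theorem~\ref{the:K9} leaves only almost linear rankings
to consider. Name the worlds in order of rank, and start the agents at $4$
and $3$. Repeat the two inputs $\{1,4\},\{3,4\}$ any number of times. Each is
severe for the second agent, and the agents end where they began. Then repeat
$\{1,3\},\{2,3\}$ any number of times. Each is severe for the first agent,
which alternates between $1$ and $2$ while the second stays at $3$.
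\QED

\subsection{Infinite languages}
\label{subsec:infinite}
With infinitely many variables, a theory can record information in variables
that the inputs do not mention. Theorem~\ref{the:static} cannot simply be
applied to a finite sublanguage, and a separate argument is needed.

\begin{theorem}
\label{the:infinite}
Over infinitely many variables, every basic revision has infinite forgetting
time.
\end{theorem}
\proof
Let $r\geq1$ and $m=3r$. Choose $2^{m+1}$ consistent, pairwise incompatible
formulas. Call one of them $\alpha_0$, and let $U_0$ consist of the others.

Let $H$ be a consistent theory and $U$ a set of $2p+1$ of these formulas. For
distinct $\alpha,\beta\in U$, the theory $H*(\alpha\vee\beta)$ is consistent
with at least one of $\alpha$ and $\beta$. There are $p(2p+1)$ such pairs.
Hence there are $\alpha\in U$ and $U'\subseteq U\setminus\{\alpha\}$, with
$|U'|=p$, such that $H*(\alpha\vee\beta)$ is consistent with $\beta$ for all
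$\beta\in U'$.

Put $H_0=\Cn(\alpha_0)$. For $i=0,\ldots,m$ in turn, apply this remark to
$H_i$ and $U_i$, obtaining $\alpha_{i+1}$ and $U_{i+1}$, and then define
$H_{i+1}$ as follows. Put $H_1=\Cn(\alpha_1)$ and, for $i\geq1$,
\[
\varphi_i=\alpha_i\vee\alpha_{i+1},\qquad
H_{i+1}=(H_{i-1}*\varphi_i)+\alpha_{i+1}.
\]
This theory is consistent because $\alpha_{i+1}\in U_i$. The formulas
$\alpha_i$ are distinct, and $\alpha_i\in H_i$.

Start two agents from $H_0$ and $H_1$. We claim that, after
$\varphi_1,\ldots,\varphi_i$, they hold $H_{i-1}*\varphi_i$ and $H_i$, in some
order. This is clear for $i=1$. For the inductive step, the revision of
$H_{i-1}*\varphi_i$ by $\varphi_{i+1}$ is mild. It yields $H_{i+1}$, because
$\varphi_i\wedge\varphi_{i+1}$ is equivalent to $\alpha_{i+1}$. The other
agent moves to $H_i*\varphi_{i+1}$, as required.

The final theories differ, since $H_{m-1}*\varphi_m$ is consistent with
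$\alpha_{m+1}$ and $H_m$ is not. Any three consecutive inputs form an episode,
so $\varphi_1,\ldots,\varphi_m$ is an $r$-sequence.
\QED

\section{Dynamic revisions}
\label{sec:dynamic}
\subsection{Forgetting with the help of memory}
A static agent that is contradicted does not know what an agent with another
past currently believes. A dynamic agent can keep track of this.

\begin{proposition}
\label{prop:shadow}
In any propositional language there is an AGM system with forgetting time $1$.
\end{proposition}
\proof
Let $*$ satisfy \Ks{1}--\Ks{8}; the revision of section~\ref{subsec:initial}
will do. The states are the pairs $(K,V)$ of consistent theories. With $*_V$
as in~(\ref{eq:V}), put
\[
B(K,V)=K,\quad \iota(K)=(K,\Cn(\emptyset)),\quad
(K,V)\varphi=(K*_V\varphi,\ V*\varphi).
\]
By section~\ref{subsec:FL}, this is an AGM system. The second component never
depends on the initial theory. A severe revision makes the two components
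equal, and they remain equal because $V*_V\varphi=V*\varphi$.
\QED

In a finite language, memory can be saved by following only the region in
which the beliefs of the other agents lie.

\begin{theorem}
\label{the:upper}
In a finite language, for every $s\geq1$, there is an AGM system of memory $s$
whose forgetting time is at most $\lceil N/s\rceil$.
\end{theorem}
\proof
Let $g=\lceil N/s\rceil$. Partition $W$ into at most $s$ blocks of at most $g$
worlds. For each block $V$, fix a linear ranking of $W$ in which the worlds of
$V$ come first. A state is a pair $(K,V)$ with $V$ a block, and $B(K,V)=K$.
All initial states have the same block.

On input $\varphi$, let $x$ be the first world of $\varphi$ in the ranking of
$V$. The new theory is $K\cap\varphi$ if this is not empty, and $\{x\}$
otherwise. In both cases the new block is the block of $x$. Every state
revises according to~(\ref{eq:rank}), so this is an AGM system. The block does
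not depend on the initial theory, and it changes only when $\varphi$ is
disjoint from it. It follows that, from its first severe revision on, an agent
holds a single world of the current block.

Suppose two agents disagree after $g$ episodes, and hence at every step. No
input is severe for both, so after the first episode the block $V$ stays
fixed. Let $h$ be the position, in the ranking of $V$, of the later of their
two worlds. Then $2\leq h\leq g$. An input that is severe for one agent
contains the world of the other, and sends the first agent to a world earlier
than that one. So $h$ never increases, and it decreases in every episode.
After $g-1$ further episodes $h\leq1$, a contradiction.
\QED

\subsection{The lower bound for dynamic revisions}
We now show that no use of memory can improve on the static bound by more than
a factor polynomial in $s$.

\begin{theorem}
\label{the:lower}
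In a finite language, every revision system of memory $s$ has forgetting time
at least $N/(3s^4)$. If its forgetting time is $1$, then $s\geq N/2$.
\end{theorem}

Proposition~\ref{prop:one} has only a weak analogue here, in which a step down
the chain may break a class into $s$ pieces. Following the largest piece would
lose a factor $s$ at each step and give only a bound of order $\log N/\log s$.
We shall instead keep all the pieces and reassemble them after each step, so
that the loss is additive. This is possible provided that every input omits
few worlds.

Fix a system of memory $s$. A {\em $j$-class} is a class of $\equiv_j$. Its
{\em support} is
\[
\supp D=\{x\in W : B(\sigma)=\{x\}\mbox{ for some }\sigma\in D\}.
\]
For each $j$, a world lies in the support of at most $s$ of the $j$-classes.
By Proposition~\ref{prop:chain}(a), a sequence $w$ sends a $j$-class $D$ into
a single $j$-class, written $Dw$. By~(\ref{eq:basic}),
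\begin{equation}
\label{eq:supp}
(\supp D)\cap\varphi\subseteq\supp(D\varphi).
\end{equation}
A sequence is {\em $k$-wide} if each of its inputs omits at most $k$ worlds.
The {\em sweep} of $Z\subseteq W$ is the $1$-wide sequence of the inputs
$W\setminus\{z\}$, $z\in Z$, in some fixed order.

\begin{proposition}
\label{prop:stable}
Let $D$ be a $j$-class and $k\geq1$.
\begin{itemize}
\item[(a)] If $|\supp D|>sk$, there are at most $s$ classes of the form $Dw$
with $w$ a $k$-wide sequence.
\item[(b)] If $w$ is $1$-wide, of any length, then $\supp(Dw)$ contains all
but at most $s$ worlds of $\supp D$.
\end{itemize}
\end{proposition}
\proof
List the classes reachable from $D$ by $k$-wide sequences as
$D_1=D,D_2,\ldots$, without repetition, so that each class after the first is
obtained from an earlier one by one input that omits at most $k$ worlds.
By~(\ref{eq:supp}) and induction, $\supp D_1\cap\dots\cap\supp D_i$ contains
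all but at most $(i-1)k$ worlds of $\supp D$. If $|\supp D|>sk$ and the list
had $s+1$ members, some world would lie in $s+1$ supports. This proves (a).

Claim (b) is trivial if $|\supp D|\leq s$. Otherwise take $k=1$. The list has
at most $s$ members, so the support of each of them misses at most $s-1$
worlds of $\supp D$.
\QED

The next proposition takes one step down the chain.

\begin{proposition}
\label{prop:descent}
Let $j,k\geq1$, and let $D$ be a $j$-class with support $X$. There is a family
of at most $s$ $(j-1)$-classes, each containing a state $\tau e$ with
$\tau\in D$ and $e$ a $k$-wide sequence, whose supports together contain
either
\begin{itemize}
\item[(i)] all but at most $s+1$ worlds of $X$, or
\item[(ii)] at least $k-s$ worlds.
\end{itemize}
\end{proposition}
\proof
If $|X|\leq s+1$, take the empty family. Otherwise fix $x\in X$ and
$\tau\in D$ with $B(\tau)=\{x\}$.

For each state $\rho$ with $B(\rho)=\{x\}$, list $W\setminus\{x\}$ as
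$z_1^\rho,\ldots,z_{N-1}^\rho$ by choosing successively
\[
z_i^\rho\in B(\rho\,\varphi_i^\rho),\qquad\mbox{where }
\varphi_i^\rho=W\setminus\{x,z_1^\rho,\ldots,z_{i-1}^\rho\}.
\]
Let $y_\rho$ be the last member of $X$ in this list, and let $Y$ be the set of
all the $y_\rho$. There are at most $s$ such states $\rho$, so $|Y|\leq s$.

Let $u$ be the sweep of $W\setminus(Y\cup\{x\})$. All its inputs contain $x$,
so $B(\tau u)=\{x\}$. From now on $\rho=\tau u$, and we drop the superscript.
Put $y=y_\rho$, let $\ell$ be the index with $y=z_\ell$, and choose
$\sigma\in D$ with $B(\sigma)=\{y\}$.

Call an index $i$ {\em good} if $i<\ell$, $i\leq k$ and $z_i\notin Y$. For
good $i$, let $v_i$ be the sweep of $W\setminus\{y,z_i\}$, and let $e_i$ be
the concatenation
\[
e_i=u,\ \varphi_i,\ v_i,\ W\setminus\{y\}.
\]
This sequence is $k$-wide, since $\varphi_i$ omits $i$ worlds. It is an
episode: $z_i$ is omitted in $u$, $y$ is omitted at the end, and all other
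worlds are omitted in $v_i$. Hence $\tau e_i\equiv_{j-1}\sigma e_i$.

Consider first $\tau e_i$. The world $z_i$ belongs to $B(\tau u\varphi_i)$,
and it is the only world common to all the later inputs of $e_i$.
By~(\ref{eq:basic}), $B(\tau e_i)=\{z_i\}$.

Consider now $\sigma e_i$. Every input of $e_i$ except the last contains $y$,
so $B(\sigma u\varphi_iv_i)=\{y\}$. As $i$ varies, $\sigma u\varphi_iv_i$
therefore ranges over at most $s$ states. The last input does not depend on
$i$, so $\sigma e_i$ also ranges over at most $s$ states.

The states $\tau e_i$, for good $i$, thus lie in at most $s$ of the
$(j-1)$-classes, and the supports of these classes contain all the
corresponding worlds $z_i$. If $\ell\leq k$, every world of
$X\setminus(Y\cup\{x\})$ has a good index, and (i) holds. If $\ell>k$, at
least $k-s$ of the indices $1,\ldots,k$ are good, and (ii) holds.
\QED

\noindent{\bf Proof of Theorem~\ref{the:lower}: }
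Suppose the forgetting time $r$ is finite. The initial states lie in one
$r$-class $Q$, and $\supp Q=W$. By Proposition~\ref{prop:chain}(d), the
support of a $0$-class has at most one world.

If $r=1$, apply Proposition~\ref{prop:descent} to $Q$ with $k=N-1$. In either
case we obtain $N-s-1\leq s$. As $N$ is even, $s\geq N/2$.

We turn to the general bound. For $s=1$ it follows from
Theorem~\ref{the:static}, and for $s\geq N$ it is trivial. Let $2\leq s<N$ and
put
\[
k=\lceil N/s\rceil-1,\qquad c=s^3+s^2+s.
\]
Then $k\geq1$ and $sk<N$.

Call a state {\em admissible} if it belongs to $Qw$ for some $k$-wide $w$. By
Proposition~\ref{prop:stable}(a), the admissible states make up at most $s$
$r$-classes. A $k$-wide sequence takes admissible states to admissible states.
By Proposition~\ref{prop:chain}(c), for $j\leq r$, a $j$-class that contains
an admissible state contains only admissible states; we then call the class
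admissible. Let $M_j$ be the largest number of worlds covered by the supports
of at most $s$ admissible $j$-classes. We have $M_r=N$ and $M_0\leq s$. We
claim that
\begin{equation}
\label{eq:rec}
M_{j-1}\geq\min(M_j,k)-c\qquad\mbox{for }1\leq j\leq r.
\end{equation}

Take a family that attains $M_j$, and apply Proposition~\ref{prop:descent} to
each of its members. All the $(j-1)$-classes obtained are admissible. If (ii)
holds for some member, then $M_{j-1}\geq k-s$, and (\ref{eq:rec}) follows.
Otherwise we have at most $s^2$ admissible $(j-1)$-classes, whose supports
cover at least $M_j-s(s+1)$ worlds.

To reassemble them, let $w$ be the sweep of $W$ repeated $r$ times. This is a
$1$-wide $r$-sequence. If two of our classes $E,E'$ lie in the same $r$-class,
then $w$ takes their states to $\equiv_0$-equivalent states, by
Proposition~\ref{prop:chain}(b). Hence $Ew=E'w$. As there are at most $s$
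admissible $r$-classes, there are at most $s$ distinct classes $Ew$, and they
are admissible. By Proposition~\ref{prop:stable}(b), passing from $E$ to $Ew$
loses at most $s$ worlds of the support, so at most $s^3$ worlds are lost in
all. Thus $M_{j-1}\geq M_j-s(s+1)-s^3=M_j-c$, which proves~(\ref{eq:rec}).

Since $M_r\geq k$, induction gives $s\geq M_0\geq k-rc\geq N/s-1-rc$.
Therefore
\[
N\leq s(s+1+rc)\leq r(s^4+s^3+2s^2+s)\leq3rs^4,
\]
where the last step uses $s\geq2$.
\QED

The memory bound was used only for complete theories. The theorem therefore
remains true if incomplete theories are held by arbitrarily many states.

\section{Closing remarks}
\label{sec:closing}
\subsection{The two viewpoints}
Epistemic states richer than theories are usually introduced so that an agent
can retain more of its past. The results above show that they are also needed
if it is to become independent of its initial beliefs quickly. By
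Theorem~\ref{the:lower}, a forgetting time polynomial in $n$ requires at least
$n/4-O(\log n)$ bits besides the theory. Forgetting time $1$ requires $n-1$
bits, and by Theorem~\ref{the:upper} $n$ bits suffice.

In both of our dynamic constructions, each single step is performed by a
revision that satisfies \Ks{1}--\Ks{9}. They depart from~\cite{FL} only in
that the default assumptions move with the evidence. They do rely on the
agents starting with the same defaults, just as static agents share the same
operation $*$. The lower bound holds however the initial states are chosen.

\subsection{Conclusion and future work}
Among basic static revisions on a finite language, minimal influence with an
almost linear ranking gives the shortest forgetting time possible, and that
time is $2^n-1$. With $b\leq n$ additional bits the best time is
$2^{n-\Theta(b)}$, up to a constant factor.

The exact exponent remains open: our bounds place the best forgetting time
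between $N/(3s^4)$ and $\lceil N/s\rceil$. We have also imposed no iteration
postulates on dynamic systems. One may ask what the trade-off becomes under
those postulates of Darwiche and Pearl that Freund and Lehmann derive from
\Ks{9}.

Finally, our bounds are worst-case bounds over arbitrary formulas. It would be
interesting to know how quickly the initial theory is forgotten when the
inputs are short, or are drawn independently from a fixed distribution.

\end{document}
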